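# An $o(k^{2d}n^d)$ upper bound for families of Natarajan dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

By results of Natarajan and of Haussler and Long, a system of functions $\{1,\dots,n\}\to\{1,\dots,k\}$ of Natarajan dimension at most $d$ has at most $\sum_{i\le d}\binom ni\binom k2^i$ members. We prove that the last term of this sum can be multiplied by a factor $\varepsilon_k$ that is independent of $n$ and $d$ and tends to $0$ as $k\to\infty$. Thus $k^{2d}n^d$ is not the true order of magnitude for any fixed $d\ge1$, however large $n$ is compared with $k$. The proof analyzes systems of approximate projective planes. It gives no explicit rate of convergence.

## 1 Introduction

Write $[k]=\{1,\dots,k\}$ and let $\mathcal F$ be a set of functions $[n]\to[k]$. A set $A\subseteq[n]$ is *2-shattered* if the restriction of $\mathcal F$ to $A$ contains a product of two-element sets. The *Natarajan dimension* of $\mathcal F$ is the largest size of such an $A$.

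For $k=2$ this is the Vapnik–Chervonenkis dimension, and Sauer's lemma ([9], [10], [11]) determines how large a family of dimension $d$ can be. The analogue for general $k$ is a basic tool of multiclass learning theory. Natarajan [8] proved a bound of the order $k^{2d}n^d$, and Haussler and Long [5] gave it the form $\sum_{i\le d}\binom ni\binom k2^i$.

Fischer and Matoušek [3] studied how close this is to the truth. For $d=1$ and $k=3$ they showed that the maximum is $3n$, so the leading term is exact. For large $k$ they obtained lower bounds from extremal hypergraphs. They also asked for the largest number of triangles in a tripartite graph with no $K_{2,2}$ between two classes, which is the case $n=3$, $d=1$. Their lower bound of order $k^{3/2}$ for this problem was raised to $k^{5/3}$ by Coulter, Matthews and Timmons [1] and to $k^{17/10}$ by Fang and Xu [2].

Less is known about upper bounds. For $d=1$, iterating an argument of Kaiser (see [3]) saves a factor of about $k^{2^{1-n}}$, but this is a constant once $n$ reaches $\log_2\log_2 k$. Hanneke, Meng, Moran and Shaeiri [4] proved a sharp inequality in terms of the DS dimension, which can be much larger than the Natarajan dimension. As far as we know, the order $k^{2d}n^d$ has not been improved for unrestricted $n$. We prove the following.

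**Theorem 1** *There are numbers $\varepsilon_k$, tending to $0$ as $k\to\infty$, such that for all $n,d\ge1$ and $k\ge2$, every family $\mathcal F$ of functions $[n]\to[k]$ of Natarajan dimension at most $d$ satisfies*
$$|\mathcal F|\le\sum_{i=0}^{d-1}\binom ni\binom k2^i+\varepsilon_k\binom nd\binom k2^d .$$

In the language of graphs, an $n$-partite graph with classes of size $k$ and no $K_{2,2}$ between two classes has $o(k^2)\,n$ copies of $K_n$, uniformly in $n$. We do not determine the true order of magnitude.

Here is an outline of the proof for $d=1$. If the theorem fails, there are nearly extremal families in which almost every two coordinates form an approximate projective plane (Section 3). Three such coordinates either nearly attain Kaiser's bound $k^{7/4}$, or they all carry the same plane. In Section 4 we show that the second alternative is rare. We use approximate versions of two classical facts (see [6]): a correlation of a projective plane cannot have all points absolute, and a collineation with many fixed points is the identity. The first alternative reproduces itself when $k$ is replaced by $\sqrt k$. In Section 5 we follow it down to a bounded alphabet, where the pigeonhole principle rules it out.

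## 2 Queries and Weights

From now on, a *family* is a nonempty finite system $\mathcal F$ of functions of Natarajan dimension at most 1. The points of its domain are *coordinates*, and $n$ is their number. We write $\mathcal F_S$ for the restriction to a set $S$ of coordinates. Thus $\mathcal F_i$ is the set of values at $i$, and $\mathcal F_{ij}$ is a $K_{2,2}$-free bipartite graph. Put $k_i=|\mathcal F_i|$. The family has *scale* $k$ if all $k_i\le k$. At scale $k$, a set of size $s$ has *weight* $w(s)=(s/k)^{3/2}$. Let
$$\Phi(\mathcal F)=\sum_i w(k_i),\qquad \eta(k)=\sup\frac{|\mathcal F|-1}{k^2\,\Phi(\mathcal F)},$$
the supremum being over all families of scale $k$.

**Proposition 2** *We have $\eta(k)\to0$ as $k\to\infty$.*

**Proof of Theorem 1.** Let $f(n,d)$ be the maximum size in question. We have $f(n,1)\le1+\eta(k)k^2n$, so put $\varepsilon_k=\eta(k)k^2/\binom k2$. For two values $a,b$, the functions on $[n-1]$ that extend by both $a$ and $b$ have dimension at most $d-1$. As in [5], this gives $f(n,d)\le f(n-1,d)+\binom k2f(n-1,d-1)$. The theorem follows by induction from $f(0,d)=1$. $\square$

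The rest of the paper proves Proposition 2.

To *query* a coordinate $j$ means to partition $\mathcal F$ into the *cells* $\mathcal F^u=\{f:f(j)=u\}$. The sets $\mathcal F^u_i$ are the *lines of $j$ on $i$*. Queries can be continued inside cells, and any two of the resulting cells share at most one value at each coordinate.

The *cost* of deleting a coordinate $i$ is the resulting decrease of $|\mathcal F|$. It is at most the number of pairs of values at $i$ taken by two functions that agree on all remaining coordinates, since such a pair determines the remaining values. In particular it is at most $\binom{k_i}2$, so $\eta(k)\le\frac12$.

Suppose for contradiction that $\eta=\limsup\eta(k)>0$. Throughout, $k$ is sufficiently large and implied constants may depend on $\eta$. Put
$$\rho=(\eta/40)^2,\qquad q=q(k)=\lceil k^{0.5}+k^{0.4}\rceil,\qquad \xi=k^{-0.05}.$$
A set is *small* if it has at most $q$ elements and *large* if it has at least $\rho k$ elements. We apply the same words to a coordinate according to its set of values.

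In a $K_{2,2}$-free bipartite graph, sets $X,Y$ in opposite classes satisfy [7]
$$e(X,Y)\le|X|\sqrt{|Y|}+|Y|.\tag1$$
We use the following consequences freely.

- The lines of $j$ on $i$ of size at least $2\sqrt k$ have total size at most $2k$.
- The non-small lines have total size $O(k^{1.1})$, and there are $O(k^{0.6})$ of them.
- (Kaiser's bound.) A set $E\subseteq\mathcal F_{ij}$ extends to at most $k\sqrt{|E|}+|E|$ triples of $\mathcal F_{ijl}$.
- (Matching fact.) Suppose that some sets of size at least $0.9q$ pairwise share at most one element, and that each lies in a line of $j$ on $i$ of size at most $k/4$. Then all but $O(k^{0.6})$ of them lie in distinct small lines. Indeed, a small line contains at most one of them, and a line of size $s\le k/4$ contains at most $3s/q$.

Fix $j$ and $i$. Pad $\mathcal F_j$ to $k$ elements, and let $\mathbf E$ denote the average over these elements $u$. Put $y_u=|\mathcal F^u_i|/q$ if this line is small, and $y_u=0$ otherwise (also for the padding). Define
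$$m_{ji}=\mathbf E\,y_u^{3/2},\qquad x_{ji}=(\mathbf E\,y_u^2)^{1/2}.$$
Let $g_{ji}$ be the total weight of the non-small lines of $j$ on $i$. The *loss* is
$$\lambda_{ji}=w(k_i)-g_{ji}-m_{ji}.$$
For $x=x_{ji}>0$, let $T(y)=\frac14x^{3/2}+\frac34y^2/\sqrt x$. Then $T(y)\ge y^{3/2}$, with equality only for $y=x$, and
$$x^{3/2}-m_{ji}=\mathbf E\,[T(y_u)-y_u^{3/2}].\tag2$$

**Lemma 3** *We have $0\le x_{ji}^{3/2}-m_{ji}\le\lambda_{ji}+O(k^{-0.1})$. For fixed $\varepsilon>0$, the non-small lines of size at most $(1-\varepsilon)k_i$ have total weight $O(|\lambda_{ji}|+k^{-0.1})$.*

**Proof.** Let $s_1,\dots,s_p$ be the sizes of the lines with at least $k^{0.8}$ elements, and let $r$ values lie on none of these lines. Then $p\le2k^{0.2}$ and $r+\sum s_t=k_i+O(k^{0.4})$. The other non-small lines have total weight $O(k^{-0.1})$.

A small line has at most $p$ elements outside the $r$ values. Counting pairs among these values gives $x_{ji}\le r/k+O(k^{-0.3})$. Hence, up to $O(k^{-0.1})$,
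$$\lambda_{ji}-(x_{ji}^{3/2}-m_{ji})\ge w(k_i)-w(r)-\sum_t w(s_t)\ge k^{-3/2}\sum_t s_t(\sqrt{k_i}-\sqrt{s_t}).$$
Both claims follow. $\square$

For a large coordinate $i$, let $\Delta_{ji}$ be $w(k_i)$ minus the total weight of the large lines of $j$ on $i$. Fix a longest line. Call the values on it *inner* and the others *outer*, and let $s_{ji}$ be the number of outer values.

**Lemma 4** *Let $i$ be large and $s=s_{ji}$.*

(a) *$\Delta_{ji}\ge\sqrt\rho\,s/(3k)$.*

(b) *The lines other than the longest contain at most $2k+s^2$ pairs.*

(c) *Any collection of at most $\rho k$ non-large lines contains at most $19\sqrt\rho\,k^2\Delta_{ji}$ pairs.*

**Proof.** Part (a) is clear if at most one line is large. Otherwise $s\ge\rho k-1$, and the large lines have total size $k_i+O(1)$. Their weight is then at most $k^{-3/2}\sqrt{k_i-s}\,(k_i+O(1))$, which gives (a).

In (b), at most $s\sqrt k+k$ pairs contain an inner value, by (1), and at most $s^2/2$ do not.

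In (c), the longest line, if it is not large, has at most $\sqrt\rho\,k^2w(k_i)=\sqrt\rho\,k^2\Delta_{ji}$ pairs. Among the other lines, those with at least $2\sqrt s$ outer values have at most $2s$ incidences with outer values, so they contain at most $2\rho ks$ pairs. The rest contain at most $4s$ pairs each. Now use (a). $\square$

Given a partition into cells, the *large weight* of $i$ is the total weight of its value sets in the cells where it is large. By (a), no query increases it.

To *clean* a family, we query all non-large coordinates, and repeat this in the cells until every coordinate is constant or large in every cell. Let $h_{ji}\le g_{ji}$ be the large weight of $i$ after querying $j$ and cleaning all the cells. If $j$ has no large line on $l$, this partition refines the one given by $l$. Therefore
$$j\text{ has no large line on }l\ \Longrightarrow\ h_{ji}\le\text{the weight of the large lines of }l\text{ on }i.\tag3$$

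Let $\mathcal H^u$ arise from $\mathcal F^u$ by replacing every non-small coordinate with a constant one. We always regard it as a family of scale $q$. Put
$$V(\mathcal F,j)=k^{-2}\sum_{u\in\mathcal F_j}(|\mathcal H^u|-1).$$

**Lemma 5** (a) *Let $S$ be the set of non-large coordinates. Cleaning produces at most $|\mathcal F_S|+19\sqrt\rho\,k^2D$ cells, where $D$ is the decrease of the total large weight.*

(b) *If $\max(\eta,\eta(k),\eta(q))\le\bar\eta\le1$, then for every $j$,*
$$\frac{|\mathcal F|-1}{k^2}\le V(\mathcal F,j)+\bar\eta\sum_i\frac{g_{ji}+h_{ji}}2+\frac1k,\qquad V(\mathcal F,j)\le\bar\eta\sum_im_{ji}+O(n\xi).\tag4$$
*Consequently*
$$\frac{|\mathcal F|-1}{k^2}\le\bar\eta\Big(\Phi(\mathcal F)-\sum_i\lambda_{ji}-\frac12\sum_i(g_{ji}-h_{ji})\Big)+O(n\xi).\tag5$$

**Proof.** (a) Querying $S$ gives $|\mathcal F_S|$ cells. A later query of a coordinate with $s$ values adds $s-1\le\binom s2$ cells, which we charge to the pairs of these values. No pair is charged twice. Each charged pair lies on a non-large line that was created when a non-large coordinate was queried in a cell where the coordinate of the pair was large. Apply Lemma 4(c).

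(b) Apply (a) to each $\mathcal F^u$. Deleting a coordinate of size $s<\rho k$ costs at most $\sqrt\rho\,k^2w(s)$, and such deletions reduce $\mathcal F^u_S$ to $\mathcal H^u$. Bound the cleaned cells by the definition of $\eta(k)$. Since $19\sqrt\rho\le\eta/2$, the first inequality follows. The second follows from the definition of $\eta(q)$ and from $q^2=(1+O(\xi))k$. $\square$

Finally, let $m_{jli},g_{jli},h_{jli},\lambda_{jli}$ be the averages $\mathbf E$ of the quantities $m_{li},g_{li},h_{li},\lambda_{li}$ computed in $\mathcal H^u$ at scale $q$, with the padding contributing 0. Then
$$m_{ji}=m_{jli}+g_{jli}+\lambda_{jli}+O(\xi),\qquad \lambda_{ji},\ \lambda_{jli}\ge-O(\xi).$$

## 3 Nearly Extremal Families

We now consider sequences of families with $k\to\infty$, and we pass to subsequences freely. "Almost all" means all but a fraction $o(1)$, and "a positive fraction" means a fraction bounded away from 0. An $o(1)$ is uniform over the objects under discussion, but its rate may get worse from one statement to the next, usually through Markov's inequality.

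A family is *tight* if $|\mathcal F|-1\ge(\eta-o(1))k^2\Phi(\mathcal F)$. Tight sequences exist by the definition of $\eta$. A family is *saturated* if $|\mathcal F|-1\ge(\eta-o(1))k^2n$.

Two coordinates $i,j$ are *full* (with each other) if $|\mathcal F_{ij}|=(1-o(1))k^{3/2}$, or equivalently $m_{ji}=1-o(1)$. In such a graph almost all vertices have degree $(1-o(1))q$, all degrees are $o(k)$, and any $o(k)$ vertices meet $o(k^{3/2})$ edges. A saturated family is *perfect* if $n\to\infty$ and almost all pairs of coordinates are full.

Say that $j$ *scatters* $i$ if $\lambda_{ji}=o(1)$ and $m_{ji}$ is bounded away from 0.

**Lemma 6** (a) *Let $\mathcal F$ be tight and let $j$ scatter almost all coordinates. Then $\mathcal F$ is perfect. Moreover, every coordinate scattered by $j$ is full with $j$ and with almost all coordinates.*

(b) *Let $\mathcal F$ be saturated and let $j$ be full with almost all coordinates. Then $V(\mathcal F,j)=(\eta+o(1))n$, almost all $\mathcal H^u$ are saturated, and $\sum_i|\lambda_{jli}|=o(n)$ for every $l$.*

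**Proof.** Let $j$ scatter $i$. By Lemma 3, $g_{ji}=o(1)$, so $j$ has no large line on $i$ and $m_{ji}=w(k_i)-o(1)$. By (2), $y_u=x_{ji}+o(1)$ for almost all of the $k$ elements $u$. Hence $k_j=(1-o(1))k$. Also $i$ has no large line on $j$, because the lines through one value of $i$ have total size at most $2k$.

Now fix $l$ scattered by $j$. By (3), $h_{li}=0$ for every $i$ scattered by $j$. Inequality (5) for the query $l$ shows that $l$ scatters almost all $i$. So $k_l=(1-o(1))k$. This holds for every such $l$, and the claims about full pairs follow. Since $j$ does not scatter itself, $n\to\infty$.

In (b) we have $\sum_i g_{ji}=o(n)$, so (4) gives the value of $V$. Each $\mathcal H^u$ has at most $(\eta+o(1))q^2n$ members, so almost all are saturated. The last claim is (5) applied to them. $\square$

**Proposition 7** *Every tight family has a subfamily with a perfect restriction. If $\mathcal F$ is saturated, then almost all coordinates can be partitioned into* clusters, *whose sizes tend to infinity, and there are* cores *$B_l\subseteq\mathcal F_l$ with $\sum_l|B_l|=(1-o(1))nk$, such that:*

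(i) *every member of a cluster is full with almost all members of that cluster;*

(ii) *if $i$ and $l$ lie in different clusters, then some value of $i$ is adjacent in $\mathcal F_{il}$ to all of $B_l$.*

It will matter that (ii) has no exceptions. We obtain the clusters from the following procedure. Clean $\mathcal F$. In each cell with more than one member, query a nonconstant coordinate $j$ maximizing $\sum_i\Delta_{ji}$, and clean the resulting cells. Repeat until all cells are singletons.

Index the maximizing queries by $\alpha$. Let $\mathcal F_\alpha$ be the cell in which $j=j_\alpha$ is queried. Let $I_\alpha$ consist of its large coordinates $i$ with $s_{ji}+1\ge\rho k$; in particular $j\in I_\alpha$. Put
$$V_\alpha=V((\mathcal F_\alpha)_{I_\alpha},j),\qquad M_\alpha=\sum_{i\in I_\alpha}m_{ji},\qquad D_{\alpha i}=w(k_i)-h_{ji},$$
all computed in $\mathcal F_\alpha$, with $D_{\alpha i}=0$ for constant $i$. The sum $\sum_\alpha D_{\alpha i}$ is at most the original weight of $i$. By Lemma 4(a), $D_{\alpha i}$ is bounded away from 0 for $i\in I_\alpha$. Hence $\sum_\alpha|I_\alpha|=O(\Phi)$, where $\Phi=\Phi(\mathcal F)$.

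**Lemma 8** *For every family,*
$$\frac{|\mathcal F|-1}{k^2}\le\sum_\alpha V_\alpha+\frac\eta2\Big(\Phi-\sum_\alpha M_\alpha\Big)+o(\Phi).$$

**Proof.** We count the cells created. Say that weight is *spent* when the total large weight decreases. The weight of the initially non-large coordinates is spent at the start, so the total spent is $\Phi$.

By Lemma 5(a), the first cleaning creates at most $19\sqrt\rho\,k^2$ cells per unit spent. The maximizing queries create $O(k\Phi)$ cells altogether. Cleaning $\mathcal F_\alpha^u$ creates at most $19\sqrt\rho\,k^2$ cells per unit spent, plus $|(\mathcal F^u_\alpha)_S|-1$, where $S$ is its set of non-large coordinates. We reduce the sum of these last terms to $k^2V_\alpha$ by deleting coordinates.

Deleting $i\in I_\alpha$ where it is neither small nor large costs at most $\sqrt\rho\,k^2$ times the weight of the lines concerned. Thus all charges for such an $i$ total at most $19\sqrt\rho\,k^2(g_{ji}-h_{ji})$, and $g_{ji}-h_{ji}\le D_{\alpha i}-m_{ji}+O(\xi)$.

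A large coordinate $i\notin I_\alpha$ is deleted in every cell where it is not large. If its longest line is not large, then $k_i<2\rho k$ and the cost is at most $\sqrt\rho\,k^2\Delta_{ji}$. If its longest line is large and $s_{ji}\ge1/\rho$, the cost is at most $9\sqrt\rho\,k^2\Delta_{ji}$ by Lemma 4(a),(b). If $s_{ji}=0$, there is no cost.

There remain the coordinates with a large longest line and $1\le s_{ji}<1/\rho$. Let $P$ be the set of those whose longest line belongs to a given value $u$ of $j$. For $c\ne u$, let $P_c$ be the set of members of $P$ that are nonconstant in the cell $c$. Deleting one of them there costs at most $\rho^{-2}$. So the cells with $|P_c|\le\rho^3|P|$ cost at most $\rho k|P|\le3\sqrt\rho\,k^2\sum_{i\in P}\Delta_{ji}$.

In each other cell, choose $l\in P_c$ at random and delete it last. Then $i\in P_c\setminus\{l\}$ costs nothing unless a value of $l$ has two neighbors at $i$ within the cell. We bound the number of cells where this happens for given $i$ and $l$. In $O(1)$ of them, both neighbors are outer. Each of the others contains an edge between an outer value of one coordinate and an inner value of the other. An inner value shares a cell with an outer value of the same coordinate only $O(1)$ times, so each such edge accounts for $O(1)$ cells.

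Let a superscript $u$ denote quantities computed in $\mathcal F_\alpha^u$, at scale $k$. An outer value of $i$ has at most $1+s^u_{il}$ inner neighbors at $l$, since at most one of them lies on the longest line of $i$ on $l$ in $\mathcal F^u_\alpha$. The number of cells in question is therefore $O(1+s^u_{il}+s^u_{li})$.

Put $\Delta^u=\max_l\sum_i\Delta^u_{li}$, which is at least $\rho^{3/2}$ if $P\neq\emptyset$. By Lemma 4(a), the expected cost in the cells with $|P_c|>\rho^3|P|$ is
$$O(k+|P|+k\Delta^u)=O\Big(k\Delta^u+k\sum_{i\in P}\Delta_{ji}\Big).$$
Cleaning $\mathcal F_\alpha^u$ and then querying $l$ spends at least as much as querying $l$ alone. Hence $\Delta^u$ is at most the weight spent in cleaning $\mathcal F^u_\alpha$ and in the maximizing queries that immediately follow. So $\sum_{\alpha,u}\Delta^u\le\Phi$, and these costs total $O(k\Phi)$. Since $19\sqrt\rho\le\eta/2$, the lemma follows. $\square$

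**Proof of Proposition 7.** Let $\mathcal F$ be tight. Lemma 8 and (4) give $\sum M_\alpha=(1-o(1))\Phi$ and $\sum V_\alpha=(\eta+o(1))\Phi$. Discard indices $\alpha$ with total $|I_\alpha|$ equal to $o(\Phi)$, so that each remaining $\alpha$ has two properties. First, $V_\alpha\ge\eta M_\alpha-o(|I_\alpha|)$. Second, almost all $i\in I_\alpha$ satisfy $m_{ji}=D_{\alpha i}-o(1)$. These $i$ form the cluster $C_\alpha$.

The members of $C_\alpha$ are scattered by $j_\alpha$, and $(\mathcal F_\alpha)_{I_\alpha}$ is tight. By Lemma 6(a) this family is perfect, and every member of $C_\alpha$ is full in $\mathcal F_\alpha$ with $j_\alpha$ and with almost all members. In particular $D_{\alpha i}=1-o(1)$ on $C_\alpha$, so the clusters are disjoint. If $\mathcal F$ is saturated, they cover almost all coordinates. It remains to find the cores.

Fix $C=C_\alpha$ and work in $\mathcal F_\alpha$. Its restriction to $C$ is perfect. Call a value $a$ of $l\in C$ *rich* if the family $\mathcal H^a$, obtained by querying $l$ in this restriction, has at least $\eta|C|k/2$ members. By Lemma 6(b), almost all values of each $l$ are rich. Hence almost all values of the coordinates in $C$ are rich and have only $o(|C|q)$ non-rich neighbors in all of $C$. Let these values form the cores.

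Let $i$ belong to another cluster, so that $D_{\alpha i}=o(1)$. We may assume that $i$ is nonconstant in $\mathcal F_\alpha$. For $l\in C$, (3) gives $g_{li}\ge h_{j_\alpha i}=w(k_i)-o(1)$. So $m_{li}=o(1)$. The graph between $i$ and $l$ then has $o(k^{3/2})$ edges, and $m_{il}=o(1)$.

By (4) for the query $i$ in the restriction to $C\cup\{i\}$, we have $h_{il}=1-o(1)$ for almost all $l\in C$. For such $l$, one value $z_l$ of $i$ has a line on $l$ of size $(1-o(1))k$, and no other line is large. If two such coordinates $l,l'$ are full, then $z_l=z_{l'}$. Otherwise cleaning the cell of $z_l$ would query $l'$ and make $h_{il}=0$. So there is a value $z$ of $i$ such that the sets $X_l$ of values of $l$ not adjacent to $z$ satisfy $\sum_{l\in C}|X_l|=o(|C|k)$.

Let $a\in X_l$ be rich. In the cell of $a$, the coordinate $i$ avoids $z$. Two values of $l'$ with a common neighbor at $i$ in this cell therefore cannot both be adjacent to $z$. Restrict the cell to $i$ and the small coordinates of $C$, and delete the latter. This gives
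$$|\mathcal H^a|\le k+q\sum_{l'}e(a,X_{l'}).$$
So $a$ has at least $\eta|C|q/3$ neighbors in the sets $X_{l'}$.

If $a$ were in the core, some $X_{l'}$ would contain a set $X'$ of $\lceil\eta q/4\rceil$ rich values. Applying the same estimate to each of them gives $\sum_{l''}e(X',X_{l''})\ge\eta^2|C|k/12$. By (1), this sum is $o(|C|k)$. Hence $B_l\cap X_l=\emptyset$, which is (ii). $\square$

## 4 Triples of Coordinates

**Lemma 9** *For every $\varepsilon\in(0,0.01]$ there is $\varepsilon'>0$ with the following property. Suppose that $\mathcal F_{ji}$ and $\mathcal F_{li}$ each have at least $(1-\varepsilon')k^{3/2}$ edges. Let $U_0$ be the set of $u\in\mathcal F_j$ such that in $\mathcal H^u$, some line of $l$ on $i$ has at least $(1-\varepsilon)q$ elements. Put $\pi=|U_0|/k$ and $\Lambda=|\lambda_{ji}|+|\lambda_{jli}|+\xi$. Then, with constants depending on $\varepsilon$,*
$$(1-\varepsilon)^{3/2}\pi\le g_{jli}\le\pi+O(\Lambda),\qquad\pi(1-\pi-20\varepsilon^{3/2})\le O(\Lambda).$$

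**Proof.** Choose $\varepsilon'$ so that $x=x_{ji}\ge1-\varepsilon/4$ and all lines of $l$ on $i$ have size at most $k/4$. For $u\in U_0$, let $a_uq$ be the size of the long line, and put $g_0=k^{-1}\sum_{u\in U_0}a_u^{3/2}$.

By (2), the fraction of $u$ with $y_u\le1-\varepsilon/2$ is $O(\Lambda)$. For the other $u$, apply the second part of Lemma 3 in $\mathcal H^u$. This gives $g_0\le g_{jli}\le g_0+O(\Lambda)$, and the first claim follows.

By the matching fact, all but $O(k^{0.6})$ of the long lines belong to distinct values $z$ of $l$ whose lines on $i$ and on $j$ are small. Let $Z_0$ be the set of these $z$.

We have $m_{jli}=(kq)^{-1}\sum v_{uz}^{3/2}+O(\xi)$. Here the sum is over those edges $uz\in\mathcal F_{jl}$ that give a small line of $l$ on $i$ in $\mathcal H^u$, and $v_{uz}$ is the size of this line divided by $q(q)$.

Consider the terms with a fixed $u\in U_0$, or with a fixed $z\in Z_0$. There are at most $q$ of them. Apart from one point each, their lines lie in a set of size at most $\varepsilon q$. Counting pairs and using Hölder's inequality, we see that they contribute at most $(\varepsilon^{3/2}+O(\xi))/k$.

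By (1), the number of remaining terms is at most $((1-\pi)^{3/2}+O(\xi))kq$. Bound each of them by $T(v_{uz})$, and bound $a_u^{3/2}$ by $T(a_u)$. The squares of the sizes of all the lines involved sum to at most $(x^2+O(\xi))k^2$. Therefore
$$m_{jli}+g_0\le\tfrac14x^{3/2}\big(\pi+(1-\pi)^{3/2}\big)+\tfrac34x^{3/2}+2\varepsilon^{3/2}\pi+O(\xi).$$
The left side is at least $x^{3/2}-O(\Lambda)$. Since $1-\pi-(1-\pi)^{3/2}\ge\pi(1-\pi)/2$, the second claim follows. $\square$

Call a triple $j,l,i$ *full* if $|\mathcal F_{jli}|=(1-o(1))k^{7/4}$. By Kaiser's bound, this is equivalent to $l$ and $i$ being full in $\mathcal H^u$ for $(1-o(1))k$ values $u$ of $j$.

Call $j$ and $l$ *parallel at $i$* if $\mathcal F_{ji}$ and $\mathcal F_{li}$ are full and differ in $o(k^{3/2})$ edges after renaming the values of $l$. For fixed $i$, this relation is transitive. It implies $|\mathcal F_{jli}|=o(k^{7/4})$. Indeed, the exceptional edges lie in $o(k^{7/4})$ triples by Kaiser's bound. The other triples number $O(k^{3/2})$, because distinct vertices of the common graph have at most one common neighbor.

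Letting $\varepsilon$ tend slowly to 0 in Lemma 9, and using the matching between $U_0$ and $Z_0$, we get the following.

**Dichotomy.** *If $i$ is full with $j$ and with $l$, and $\lambda_{jli}=o(1)$, then either the triple $j,l,i$ is full, or $j$ and $l$ are parallel at $i$.*

**Proposition 10** *In a perfect family, almost all triples are full.*

**Proof.** By Lemma 6(b), the dichotomy applies to almost all ordered triples. Suppose that a positive fraction of them is not full.

*Step 1: a common plane.* We can choose $j$ and $r$ as follows. The coordinate $j$ is full with almost all coordinates. The set $P$ of coordinates parallel to $r$ at $j$ is a positive fraction of all coordinates. Almost all pairs $i\in P$, $l\notin P$ form full triples with $j$, unless $P$ already contains almost all coordinates.

Suppose that a positive fraction of the coordinates lies outside $P$. Choose $l\notin P$ and $i_0\in P$ such that $j,l,i$ is full for $i=i_0$ and for almost all $i\in P$. In almost all $\mathcal H^u$, (3) gives $h_{i_0i}=0$ for almost all $i\in P$. These $\mathcal H^u$ are saturated, so (5) shows that $i_0$ is full in them with almost all $i\in P$. But $i_0$ and $i$ are parallel at $j$, a contradiction. So $P$ contains almost all coordinates.

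After padding and renaming values, we obtain $k$-element sets $U\supseteq\mathcal F_j$ and $Z$, and a $K_{2,2}$-free graph $A\subseteq U\times Z$ with $(1-o(1))k^{3/2}$ edges, such that almost every $\mathcal F_{ji}\subseteq U\times Z$ differs from $A$ in $o(k^{3/2})$ edges.

Apply Proposition 7 to the saturated families $\mathcal H^u$. Let $B_i(u)$ be the core of $i$ in $\mathcal H^u$, taken to be empty if $i$ is in no cluster. We regard $B_i$ as a subgraph of $\mathcal F_{ji}$, and we write $A(\cdot)$ and $B_i(\cdot)$ for neighborhoods on either side. Call $i$ *good* if both $\mathcal F_{ji}$ and $B_i$ differ from $A$ in $o(k^{3/2})$ edges. Almost all $i$ are good. Write $X\approx X'$ if both sets have size $(1+o(1))q$ and differ in $o(q)$ elements.

For good $i$, call $v\in U$ *ordinary* if $B_i(v)$ meets all but $o(k)$ of the sets $B_i(v')$. Almost all $v$ are ordinary, by counting paths of length two. Let $W_i(v)$ be the set of $a\in Z$ such that $|B_i(a)|\ge0.9q$, but fewer than $q/2$ of the sets $B_i(v')$ containing $a$ meet $B_i(v)$. For ordinary $v$, (1) gives $|W_i(v)|=o(q)$. So these sets together contain $o(k^2)$ pairs.

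Call $(i,y)$, with $y\in U$, *typical* if the following hold:

- $i$ is good, $i$ lies in a cluster of $\mathcal H^y$, and $\mathcal F_i^y\approx A(y)$;
- $B_i(a)\approx A(a)$ for almost all $a\in A(y)$;
- only $o(q^2)$ pairs of $A(y)$ lie in sets $W_i(v)$ with $v$ ordinary.

Almost all $(i,y)$ are typical. Choose $\tau\to0$, with $\tau\ge1/k$, that bounds the fraction of non-typical pairs and also bounds $|\mathcal F_{ji}\setminus A|/k^{3/2}$ for good $i$. Put $\gamma=\sqrt\tau$.

*Step 2: pairs that rarely share a cluster.* For each $i$, let $Y_i$ consist of the $\lceil\gamma k\rceil$ elements $u$ for which the cluster of $i$ in $\mathcal H^u$ is largest. Choose uniformly a coordinate $i$, then $y\in Y_i$, and then $l$ in the cluster of $i$ in $\mathcal H^y$, if there is one. Each outcome of $(i,y)$, and each outcome of $(l,y)$, has probability at most $1/(\gamma nk)$. So both pairs are typical with probability $1-o(1)$.

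Let $u\notin Y_i$. The cluster of $i$ at $u$ is no larger than its cluster at $y$. By Proposition 7(i), the probability that $l$ lies in the former and is not full with $i$ in $\mathcal H^u$ is $o(1)$. On the other hand, two good coordinates are parallel at $j$, so they are full in only $o(k)$ of the families $\mathcal H^u$. Thus, with probability $1-o(1)$:

(∗) $(i,y)$ and $(l,y)$ are typical, $i$ and $l$ are full in $\mathcal H^y$, and they lie in different clusters of $\mathcal H^u$ for almost all $u$.

This property is symmetric in $i$ and $l$.

*Step 3: an approximate correlation.* Assume (∗) and put $\Gamma=\mathcal F_{il}$. By Proposition 7(ii), for $u$ in a set $U'$ of size $(1-o(1))k$ there are $\psi(u)\in\mathcal F_i^u$ and $\varphi(u)\in\mathcal F_l^u$ with
$$\{\psi(u)\}\times B_l(u)\subseteq\Gamma,\qquad B_i(u)\times\{\varphi(u)\}\subseteq\Gamma.\tag6$$
Only $O(1)$ vertices of $\Gamma$ have degree above $k/4$, and each of them is adjacent to $o(k)$ values of $j$. By the matching fact, we may shrink $U'$ by $o(k)$ so that $\psi$ and $\varphi$ are injective on it. Extend them to bijections $U\to Z$.

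Each inclusion in (6) supplies $(1-o(1))k^{3/2}$ edges, hence almost all of $\Gamma$. Therefore
$$(\varphi^{-1}(c),\psi(u))\in A\cap B_i\quad\text{for almost all }(u,c)\in A.\tag7$$

Suppose that $\psi(u)\in A(u)$ for at least $2k/3$ elements $u$, and $\varphi(v)\in A(v)$ for at least $2k/3$ elements $v$. Then at least $(\frac13-o(1))k^{3/2}$ edges $(u,c)$ satisfy (7) with both $u$ and $v=\varphi^{-1}(c)$ of this kind. At most $2k$ of them have $u=v$ or $c=\psi(u)$. Any other gives a $K_{2,2}$ on $\{u,v\}\times\{c,\psi(u)\}$ in $A$. So one of the two suppositions fails.

We now interchange $i$ and $l$ if necessary and use the probability bounds of Step 2. We obtain one good coordinate $i$ and a set $Y\subseteq U$, with $|Y|\ge\gamma k/3$, as follows. Every $y\in Y$ has a partner $l(y)$ satisfying (∗), with associated $U'_y,\psi_y,\varphi_y$, and $\psi_y(u)\notin A(u)$ for at least $k/3$ elements $u$.

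*Step 4: many of the maps nearly coincide.* Let $R_y$ be the set of $u\in U_y'$ such that $\psi_y(u)\notin A(u)$, $|A(u)|=(1+o(1))q$, and (7) holds for almost all $c\in A(u)$. Then $|R_y|\ge k/5$.

For $u\in R_y$, the edge $(u,\psi_y(u))$ lies in $\mathcal F_{ji}\setminus A$. This set has at most $\tau k^{3/2}$ edges and does not depend on $y$. By the Cauchy–Schwarz inequality, there is $y_0\in Y$ for which the sets
$$X_y=\{u\in R_y\cap R_{y_0}:\psi_y(u)=\psi_{y_0}(u)\}$$
have average size at least $\sqrt k/(25\tau)$. So the set $Y'$ of $y\in Y$ with $|X_y|\ge\sqrt k/(50\tau)$ has size at least $\gamma\sqrt k/(150\tau)\ge q$.

Let $y\in Y'$. Call an edge of $A$ *reliable* if it satisfies (7) for both $y$ and $y_0$. Since $|X_y|/q\to\infty$, (1) shows that almost every $c\in Z$ has two reliable edges into $X_y$. For such $c$, the vertices $\varphi_y^{-1}(c)$ and $\varphi_{y_0}^{-1}(c)$ have two common neighbors in $A$, so they are equal. Almost every $u$ has reliable edges to two such $c$, and the same reasoning gives
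$$\psi_y(u)=\psi_{y_0}(u)\quad\text{for almost all }u.\tag8$$

*Step 5: the contradiction.* Put $v_c=\varphi_{y_0}^{-1}(c)$. For all but $o(k)$ elements $c$, the vertex $v_c$ is ordinary and $\psi_{y_0}(A(c))\approx B_i(v_c)$. By (1) and $|Y'|\ge q$, we can fix $y\in Y'$ such that this holds for almost all $c\in A(y)$. Write $l=l(y)$ and $\Gamma=\mathcal F_{il}$.

The sets $A(c)\setminus\{y\}$, for $c\in A(y)$, are disjoint. So almost all of them have only $o(q)$ elements that lie outside $U_y'$ or violate (8). By typicality and (6), almost all $c\in A(y)$ and almost all $a\in A(y)$ therefore have the following properties:

- $v_c$ is ordinary, $v_c\ne y$, and $(x,c)\in\Gamma$ for all but $o(q)$ elements $x\in B_i(v_c)$;
- $B_i(a)\approx B_i(a)\cap U'_y$.

Let $(a,c)\in\mathcal F^y_{il}$ be an edge with these properties and with $a\notin B_i(v_c)$. The last condition excludes at most one edge at each $c$, since $v_c\neq y$. We claim that $a\in W_i(v_c)$.

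If not, at least $q/2$ sets $B_i(v')$ containing $a$ meet $B_i(v_c)$, and they do so in distinct points $x$. For one of them we have $v'\in U_y'$, $\varphi_y(v')\ne c$, and $(x,c)\in\Gamma$. By (6), $\{a,x\}\times\{c,\varphi_y(v')\}$ is then a $K_{2,2}$ in $\Gamma$. This proves the claim.

The pair $i,l$ is full in $\mathcal H^y$, and the claim applies to almost all its edges. So almost every pair of $A(y)$ has a common neighbor $c$ along such edges, and hence lies in $W_i(v_c)$. This contradicts the typicality of $(i,y)$. $\square$

## 5 The Upper Bound

We shall pass from scale $k$ to a bounded scale in about $\log\log k$ steps. An error $o(1)$ in each step would be too much, so we need an estimate that is linear in the losses. For fixed $j$, put
$$\Lambda(i,l)=|\lambda_{ji}|+|\lambda_{jli}|+(g_{jli}-h_{jli})+\xi .$$

**Lemma 11** *There are constants $C\ge1$ and $\varepsilon_0>0$ such that the following holds for all sufficiently large $k$. If $V(\mathcal F,j)\ge(1-\varepsilon_0)\eta n$, then some coordinate $l$ satisfies $\sum_ig_{jli}\le C\sum_i\Lambda(i,l)$.*

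**Proof.** Otherwise there is a sequence, indexed by $t\to\infty$, with $V(\mathcal F,j)\ge(\eta-o(1))n$ and $\sum_ig_{jli}>t\sum_i\Lambda(i,l)$ for every $l$. By (4), $j$ is full with almost all coordinates. By Lemma 6(a), $\mathcal F$ is perfect.

First we show:

(∗∗) If a coordinate $p$ is full with almost all coordinates, then the triple $p,l,l'$ is full for almost all $l,l'$.

By Lemma 6(b) and the dichotomy, the alternative is that $p$ and $l'$ are parallel at $l$ for a positive fraction of the pairs $l,l'$. By transitivity, $l'$ and $l''$ would then be parallel at $l$ for a positive fraction of all triples. This contradicts Proposition 10.

Let $R$ be the set of $l$ such that $j,l,l'$ is full for almost all $l'$. By (∗∗), it contains almost all coordinates. It suffices to prove, for each $i$, that the average of $g_{jli}$ over $l\in R$ is $O(\sqrt t)$ times the average of $\Lambda(i,l)$. Since $g_{jli}\le2$, we may assume that the latter average is at most $1/\sqrt t$.

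Suppose that $x_{ji}\le\rho/4$; the case $x_{ji}=0$ is trivial. For $y\ge\rho$ we have $T(y)-y^{3/2}\ge y^{3/2}/2$. Only the $u$ with $y_u\ge\rho$ contribute to $h_{jli}$. So (2) and Lemma 3 give $h_{jli}\le2\lambda_{ji}+O(\xi)$, and $g_{jli}=O(\Lambda(i,l))$ for every $l$.

Now suppose that $x_{ji}>\rho/4$. Then $j$ scatters $i$. By Lemma 6(a), $i$ is full with $j$ and with almost all coordinates. The dichotomy applies to $j,l',i$ for almost all $l'$. If a positive fraction of the $l'$ were parallel to $j$ at $i$, they would be parallel to each other, contrary to (∗∗) for $p=i$. So $j,l',i$ is full for almost all $l'$.

Given $l\in R$, choose $l'$ such that both $j,l,l'$ and $j,l',i$ are full. Applying (3) in almost all $\mathcal H^u$ gives $h_{jli}=o(1)$.

Let $\varepsilon'\le0.01$ correspond to $\varepsilon=0.01$ in Lemma 9. If $\Lambda(i,l)\ge\varepsilon'/10$, then $g_{jli}=O(\Lambda(i,l))$ trivially. Otherwise $g_{jli}\le\varepsilon'/10+o(1)$ and $m_{jli}\ge1-\varepsilon'/4$. By Kaiser's bound, $\mathcal F_{li}$ then has at least $(1-\varepsilon')k^{3/2}$ edges. Lemma 9 applies with $\pi\le\frac12$, and again $g_{jli}=O(\Lambda(i,l))$. $\square$

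Fix $c=1/(2C+2)$, and fix $\varepsilon>0$ with $3\varepsilon\le\varepsilon_0$ and $(9C+1)\varepsilon\le\eta/4$.

**Lemma 12** *Let $k_0$ be sufficiently large, and put*
$$\bar\eta=\sup_{k\ge k_0^{1/4}}\eta(k),\qquad E(k)=2k_0^{-1/30}-k^{-1/30}.$$
*There is $N$ such that for all $n\ge N$ and $k\ge k_0$, every family of scale $k$ with $n$ coordinates and every $j$ satisfy*
$$V(\mathcal F,j)\le\bar\eta\Big(M+\frac L2-c\big(M+L-(1-\varepsilon)n\big)\Big)+nE(k),\tag9$$
*where $M=\sum_im_{ji}$ and $L=\sum_i\lambda_{ji}$.*

**Proof.** Fix $n$ and use induction on $k$. We have $M+L\le n-\sum_i g_{ji}$ and $L\ge-O(n\xi)$, and $E(k)$ is much larger than $\xi$.

Suppose that (9) fails. Comparing with (4), we get $M+L\ge(1-\varepsilon)n$ and $L\le\varepsilon n$, and then $V(\mathcal F,j)\ge(1-3\varepsilon)\eta n$. Take $l$ from Lemma 11. Let $G',H',L'$ be the sums over $i$ of $g_{jli},h_{jli},\lambda_{jli}$. Then
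$$G'\le C(L+L'+G'-H')+O(n\xi).\tag{10}$$

*The case $k>k_0^2$.* Here $k_0\le q<k$. In each $\mathcal H^u$, apply the first inequality of (4) with the query $l$, and then apply (9) at scale $q$. Averaging over $u$ gives
$$V(\mathcal F,j)\le\bar\eta\Big(M-\frac{L'}2-\frac{G'-H'}2-c\big(M-G'-(1-\varepsilon)n\big)\Big)+nE(q)+O(n\xi).$$
We have $cC=\frac12-c$, and $E(k)-E(q)$ is much larger than $\xi$. So (10) turns this into (9), a contradiction.

*The case $k_0\le k\le k_0^2$.* Apply (5) to the families $\mathcal H^u$ and use $M\le n-L$. Since $\bar\eta$ is close to $\eta$ for large $k_0$, we get $L+L'+\frac12(G'-H')\le4\varepsilon n$. By (10), $G'\le9C\varepsilon n$. Also $\sum_ig_{ji}\le\varepsilon n$.

Query $j$ and $l$. By the last two bounds, the value sets of size greater than $q(q)$, over all cells and all coordinates, contain at most $(9C+1)\varepsilon nk^2\le\eta nk^2/4$ pairs.

Identify all value sets $\mathcal F_i$ with subsets of $[k]$, and call $\mathcal F_{jli}\subseteq[k]^3$ the *type* of $i$. Keep $j$, $l$, and one coordinate of each type, and delete all other coordinates. The remaining family has size bounded in terms of $k_0$.

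Let $i$ be deleted, and let $p$ be the retained coordinate of its type. In each cell, $i$ and $p$ have the same value set. Consider a pair $\{a,b\}$ contributing to the cost of $i$. It lies in one of these value sets, and $a,b$ have a common neighbor $z$ in $\mathcal F_{ip}$ that belongs to the same set. We may assume $a\ne z$. Then the edge $(a,z)$ determines the cell. Hence the value sets of size at most $q(q)$ contribute at most $|\mathcal F_{ip}|\,q(q)=O(k^{7/4})$ pairs for each $i$.

For $k_0$ and then $N$ large enough, we conclude that $|\mathcal F|\le\eta nk^2/2$. This contradicts $|\mathcal F|\ge k^2V(\mathcal F,j)$. $\square$

**Proof of Proposition 2.** We assumed that $\eta>0$. By Proposition 7 there is a perfect sequence. Choose in it a coordinate $j$ that is full with almost all coordinates. Then $n\to\infty$, $M=(1-o(1))n$ and $L=o(n)$. By Lemma 6(b), $V(\mathcal F,j)=(\eta+o(1))n$. Lemma 12 gives
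$$\eta\le\bar\eta(1-c\varepsilon)+2k_0^{-1/30}.$$
The constants $c$ and $\varepsilon$ do not depend on $k_0$. Letting $k_0\to\infty$, we obtain $\eta\le(1-c\varepsilon)\eta$, a contradiction. Proposition 2 is proved, and with it Theorem 1. $\square$
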